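# Sharp complexity bounds for separating plane algorithms with multiple cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nurminski proved that the separating plane algorithm converges with arbitrary admissible cuts of the epigraph of the conjugate function. We give an explicit iteration bound under the same assumptions. For Lipschitz functions, with fixed bounds on the data and unrestricted dimension, the worst-case number of iterations is $\Theta(\epsilon^{-2}\ln\epsilon^{-1})$ with arbitrary cuts and $\Theta(\epsilon^{-2}\ln\epsilon^{-1}/\ln\ln\epsilon^{-1})$ without cuts. We then determine what the best deterministic choice of $m$ affine cuts per iteration achieves in dimension $n$, for $2\le m<n$. If subgradients are Hölder continuous with exponent $\nu\in[0,1]$ and constant $H$, and the solutions have norm at most $R$, the optimal number of iterations has order $1+(n-m)\ln(1+N/(n-m))$, where $N=(HR^{1+\nu}/\epsilon)^{2/(1+3\nu)}$. Auxiliary problems are solved exactly, and their cost is not counted.

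**Keywords:** convex optimization, conjugate function, separating plane, additional cuts, iteration complexity, lower bounds

## Introduction and Notations

This paper studies how fast separating plane algorithms solve the problem

$$\min_{x\in E}f(x)=f_\star, \tag{1}$$

where $E=\mathbb R^n$, the function $f:E\to\mathbb R$ is convex, and the solution set $X_\star$ is nonempty.

The separating plane algorithm (SPA) of Nurminski [1] computes $f^\star(0)=-f_\star$ by approximating the epigraph of the conjugate function $f^\star$. It was followed by versions with limited memory [2], with one additional cut [3, 4], and with multiple cuts (SPA-MC) [5]. The main theorem of [5] states that the lower estimates of SPA-MC converge to $f^\star(0)$. It gives no rate and does not show that cuts help. The fast convergence results of [6] concern a conceptual method which projects onto the whole epigraph.

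More is known for other methods. The optimal dimension-free rates are classical [7, 8] and can be attained with exact low-dimensional searches [9, 10]. For the ordinary first-order oracle, Obozov and Gasnikov [11] recently obtained the optimal order $1+n\ln(1+N/n)$ in all dimensions for Lipschitz and for smooth functions. Such lower bounds do not cover SPA-MC, where one iteration can minimize $f$ exactly over an $m$-dimensional cone.

We strengthen the theorem of [5] in three ways.

1. Theorem 1 bounds the number of iterations for every problem (1) and all admissible cuts. Theorem 2 shows that its dependence on $\epsilon$ is sharp for Lipschitz functions in unrestricted dimension, both with and without cuts. In particular, SPA itself misses the optimal order $\epsilon^{-2}$.
2. Theorem 3 gives cuts which remove this loss, adapt to Hölder smoothness, and yield geometric convergence whenever $X_\star$ is bounded.
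3. Theorem 4 shows that these cuts are optimal up to an absolute constant among deterministic rules, for $2\le m<n$ and every accuracy.

We write $xy$ for the inner product and $\|x\|$ for the Euclidean norm. A point $(g,\mu)$ is identified with the affine function $\ell(x)=gx-\mu$. Thus $\operatorname{epi}f^\star$ is the set of affine minorants of $f$, and $(0,f^\star(0))$ is the constant $f_\star$. We fix $x^\star\in X_\star$ and $R\ge\|x^\star\|$. The standard Gaussian measure is denoted by $\Gamma$, and $0^0=1$.

## 1 Separating Plane Algorithms

A closed set $Q\subset E\times\mathbb R$ is an *admissible cut set* if it contains $(0,f^\star(0))$. As in Section 2 and the convergence proof of [5], the estimate is updated with the optimal value of the Support problem with cuts.

> **Algorithm 1: iteration $k\ge1$ of SPA-MC.**
>
> **Data:** the point $x^k$ and the pairs $(g^i,\mu_i)$, $0\le i<k$. Here $x^1$ is arbitrary and $(g^0,\mu_0)=(0,\alpha)$ with $\alpha>f^\star(0)$.
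>
> **Result:** a lower estimate $v_U^k$ of $f^\star(0)$ and the point $x^{k+1}$.
>
> **Step 1. Support:** choose an admissible $Q_k$ and a maximizer $\ell_k=(g^k,\mu_k)$ of $\ell(x^k)$ over $\operatorname{epi}f^\star\cap Q_k$.
>
> **Step 2. Update:** put $L_k=\operatorname{co}\{(g^i,\mu_i):0\le i\le k\}+\{0\}\times\mathbb R_+$.
>
> **Step 3. Estimate:** put $u_k=\min_{1\le i\le k}\ell_i(x^i)$ and $v_U^k=-u_k$.
>
> **Step 4. Separate:** stop if $(0,v_U^k)\in L_k$. Otherwise let $(a,v_U^k+b)$ be the projection of this point onto $L_k$ and put $x^{k+1}=-a/b$.

SPA is the case $Q_k=E\times\mathbb R$. The Support problem is solvable, because the constant $f_\star$ is feasible and every minorant with $\ell(x^k)\ge f_\star$ satisfies

$$\|g\|\le\max_{\|y-x^k\|\le1}f(y)-f_\star. \tag{2}$$

The errors $\Delta_k=f^\star(0)-v_U^k=u_k-f_\star$ are nonnegative and nonincreasing, and a stop implies $\Delta_k=0$. Let $K(\epsilon)$ be the number of iterations with $\Delta_k>\epsilon$. Fix $A\ge f(x^1)+\alpha$, so that $A>\Delta_1$.

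The Separate step can be described by the decreasing sequence of polyhedra

$$P_k=\{(w,t):(\mu_i+u_k)t-g^iw\ge1,\ 0\le i\le k\}.$$

**Lemma 1.** *If $\Delta_k>0$, then $P_k$ is nonempty, and its least-norm point $z^{k+1}=(w^{k+1},t_{k+1})$ satisfies $x^{k+1}=w^{k+1}/t_{k+1}$. Moreover, for $2\le i<j\le k+1$,*

$$t_{k+1}\ge\frac1A,\qquad\|z^{k+1}\|\le\frac{\sqrt{1+R^2}}{\Delta_k},\qquad\|z^j-z^i\|^2\le\|z^j\|^2-\|z^i\|^2. \tag{3}$$

*Proof.* The polyhedron contains $(x^\star,1)/\Delta_k$, and its constraint $i=0$ gives $t\ge1/A$. Let $\rho=\|(a,b)\|$. The optimality condition for the projection gives $(-a,b)/\rho^2\in P_k$.

The vector $(a,b)$ is a convex combination of the vectors $(g^i,\mu_i+u_k)$ plus a nonnegative multiple of $(0,1)$. Hence $bt-aw\ge1$ on $P_k$, and all points of $P_k$ have norm at least $1/\rho$. Thus $z^{k+1}=(-a,b)/\rho^2$. Finally, $z^j\in P_{i-1}$ implies $z^i(z^j-z^i)\ge0$, which is the last inequality. ∎

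Put $\eta_k=\mu_k+u_k$. For $2\le k<j$ with $\Delta_{j-1}>0$ we have

$$\xi_k:=g^kw^k-\eta_kt_k=t_k(\ell_k(x^k)-u_k)\ge0,\qquad\eta_kt_j-g^kw^j\ge1. \tag{4}$$

Adding these inequalities for $j=k+1$ and using Cauchy–Schwarz gives

$$(\eta_k^2+\|g^k\|^2)\,\|z^{k+1}-z^k\|^2\ge1. \tag{5}$$

## 2 Multiple Additional Cuts

A system of $m$ affine cuts has the form

$$ge^i-\tau_i\mu\ge\beta_i,\qquad i=1,\dots,m. \tag{6}$$

The cuts $ge\ge0$ are always admissible and have a simple primal meaning.

**Lemma 2.** *Let $X_\star$ be bounded, let $\mathcal E_k\subset E$ be finite, and let $Q_k=\{(g,\mu):ge\ge0,\ e\in\mathcal E_k\}$. Then $f$ has a minimizer $y^k$ on $Y_k=x^k+\operatorname{cone}\mathcal E_k$. Every solution of the Support problem satisfies*

$$\ell_k(x^k)=\ell_k(y^k)=f(y^k),\qquad g^k\in\partial f(y^k),\qquad g^k(y-y^k)\ge0\quad(y\in Y_k).$$

*Proof.* The level sets of $f$ are compact, so $y^k$ exists. Some $g\in\partial f(y^k)$ satisfies $g(y-y^k)\ge0$ on $Y_k$. The corresponding tangent lies in $Q_k$ and is at least $f(y^k)$ at $x^k$. On the other hand, $\ell_k\ge\ell_k(x^k)$ on $Y_k$. Therefore $f(y^k)\le\ell_k(x^k)\le\ell_k(y^k)\le f(y^k)$, and all claims follow. ∎

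One may take $y^k=x^k+\sum_e\lambda_ee$, where $\lambda$ is a vector of Lagrange multipliers of the cuts.

Let $2\le m<n$. Fix a subspace $V$ of dimension $\max\{m-3,0\}$ and a set $\mathcal V$ of at most $m-2$ vectors with $\operatorname{cone}\mathcal V=V$. For $V\ne\{0\}$, take a basis and the negative of its sum. Fix also a unit of length $r>0$.

> **Algorithm 2: choice of at most $m$ cuts.** Iteration 1 has no cuts, and $y^1=x^1$.
>
> **Data:** $x^k$ and the pairs $(y^i,g^i)$, $1\le i<k$, where $k\ge2$.
>
> **Result:** the set $\mathcal E_k$ of Lemma 2.
>
> **Odd $k$. Descend:** put $\mathcal E_k=\{y^{k-1}-x^k,\,-g^{k-1}\}$.
>
> **Even $k$. Center:** find the centroid $(\bar w,\bar t)$ of the cone
> $$\mathcal C_k=\{(w,t)\in V^\perp\times\mathbb R_+:\ g^i(rw-ty^i)\le0,\ i=2,4,\dots,k-2\}$$
> with respect to $\Gamma$ on $V^\perp\times\mathbb R$. Put $c^k=r\bar w/\bar t$, or $c^k=0$ if $\Gamma(\mathcal C_k)=0$. Put $\mathcal E_k=\{y^{k-1}-x^k,\,c^k-x^k\}\cup\mathcal V$.

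Since $y^{k-1}\in Y_k$, the values $f(y^k)$ do not increase and $u_k=f(y^k)$.

The Center step is a Gaussian form of the method of Levin [12] and Newman [13]. Acceleration by exact searches in planes goes back to Nemirovski; see [9, 10]. To combine the two we use the following estimate, which is an instance of Vaaler's comparison of a cube with a Gaussian [14].

**Lemma 3.** *If $a^iz=1$ for finitely many vectors $a^i$, then for every $T>0$*

$$\Gamma\{y:a^iy\ge0\text{ for all }i\}\ge e^{-T^2\|z\|^2/2}\det\Big(I+\frac{\pi}{2T^2}\sum_ia^i(a^i)^\top\Big)^{-1/2}.$$

*Proof.* The cone contains $Tz+S$, where $S=\{y:|a^iy|\le T\text{ for all }i\}$. By symmetry,

$$\Gamma(Tz+S)=e^{-T^2\|z\|^2/2}\int_S\cosh(Tzy)\,d\Gamma(y)\ge e^{-T^2\|z\|^2/2}\,\Gamma(S).$$

Write $\Gamma(S)$ as the integral of a product of indicators. Replace them one at a time by $e^{-\pi s^2/4}$, where $s=a^iy/T$.

At each replacement the other factors, including the Gaussian density, have an even log-concave product. By Prékopa's theorem its marginal $p(s)$ is even and log-concave, hence nonincreasing in $|s|$. The function $h(s)=1_{[-1,1]}(s)-e^{-\pi s^2/4}$ has integral zero, is nonnegative on $[-1,1]$, and is negative elsewhere. So $\int hp=\int h\,(p-p(1))\ge0$, and no replacement increases the integral. The final Gaussian integral is the determinant factor. ∎

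## 3 Convergence

The first theorem contains the convergence theorem of [5]. Summing squared steps between nested projections is familiar from level methods [15]. Here the numbers $\eta_k$ are not uniformly bounded, so each of their scales is counted separately. Part (b) uses an idea from Radzik's analysis of the discrete Newton method [16].

**Theorem 1.** *Let $0<\epsilon<\Delta_1$ and $B=\sqrt{1+R^2}/\epsilon$. Let $M>0$ be a Lipschitz constant of $f$, or any upper bound for $\max_{\|y\|\le AB+1}f(y)-f_\star$.*

*(a) For all admissible cuts,*

$$K(\epsilon)\le2(1+MB)^2\big(1+2\lceil\log_2(AB)\rceil\big).$$

*In particular, $v_U^k\to f^\star(0)$ for every problem (1).*

*(b) If $f$ is $M$-Lipschitz and no cuts are used, then $K(\epsilon)=O(\epsilon^{-2}\ln\epsilon^{-1}/\ln\ln\epsilon^{-1})$ as $\epsilon\to0$, with constants depending only on $M,R,A$.*

*Proof.* Let $\Delta_K>\epsilon$ and $2\le k<j\le K+1$. By (3), $\|z^k\|,\|z^j\|\le B$ and $\|x^k\|\le AB$. Hence $\|g^k\|\le M$, by (2) or by the Lipschitz property. Also by (3), the squared steps along any subsequence of $z^2,\dots,z^{K+1}$ sum to at most $B^2$. From (4),

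$$\eta_kt_k\le MB,\qquad-\eta_kt_j\le MB, \tag{7}$$

$$\eta_k(t_j-t_k)\ge1+\xi_k-M\|z^j-z^k\|\ge\tfrac12+\xi_k-\tfrac12M^2\|z^j-z^k\|^2. \tag{8}$$

(a) By (5), at most $2M^2B^2$ indices have $|\eta_k|\le M$. By (7), $|\eta_k|\le MAB$. So the other indices fall into at most $2\lceil\log_2(AB)\rceil$ classes

$$h<\sigma\eta_k\le2h,\qquad\sigma=\pm1,\quad h=M,2M,4M,\dots$$

Let $k_1<\dots<k_q$ be a class with $q\ge3$. For consecutive members $k<j$, (8) gives

$$\sigma h(t_j-t_k)\ge\tfrac14+\tfrac12\xi_k-\tfrac12M^2\|z^j-z^k\|^2.$$

Sum this over $k=k_2,\dots,k_{q-1}$. For $\sigma=1$ the left side is at most $\eta_{k_q}t_{k_q}$, and for $\sigma=-1$ it is at most $-\eta_{k_1}t_{k_2}$. By (7),

$$\sum_{i=2}^{q-1}(1+2\xi_{k_i})\le4MB+2M^2B^2. \tag{9}$$

Thus each class has at most $2(1+MB)^2$ members. Adding the counts and the index $k=1$ proves (a).

(b) Put $\Lambda=\ln\epsilon^{-1}$. Call $k$ *short* if $\|z^{k+1}-z^k\|<1/(2M(1+R))$. Only $O(B^2)$ indices are not short, so the short ones form $O(B^2)$ maximal runs of consecutive integers. We have $\eta_k\ge g^kx^\star\ge-MR$. Therefore (5) and (8) give, for short $k$,

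$$M<\eta_k\le MAB,\qquad\eta_k(t_{k+1}-t_k)\ge\tfrac12.$$

Delete from each run its longest initial segment on which $\xi_k>\sqrt\Lambda$. By (9), this deletes $O(B^2\sqrt\Lambda)$ indices. Let $I$ consist of those $k$ for which $k$ and $k+1$ lie in the same remaining run. Then $K=|I|+O(B^2\sqrt\Lambda)$.

Without cuts, $\ell_{k+1}(x^k)\le f(x^k)=\ell_k(x^k)$. Multiplying by $t_k$ and using the definition of $\xi$, we obtain for $k\in I$

$$\frac{\eta_{k+1}}{2\eta_k}\le\eta_{k+1}(t_{k+1}-t_k)\le\xi_k-\xi_{k+1}+M\|z^{k+1}-z^k\|+B(u_k-u_{k+1}).$$

Put $s_k=\eta_{k+1}/\eta_k$. Telescoping in each run, Cauchy–Schwarz and (a) give

$$\sum_Is_k\le O(B^2\sqrt\Lambda)+2MB\sqrt K+2AB=O(B^2\sqrt\Lambda),\qquad\sum_I\ln\frac1{s_k}\le O(B^2\Lambda).$$

Summing $\ln\sqrt\Lambda\le\sqrt\Lambda\,s_k+\ln(1/s_k)$ over $I$ yields $|I|\ln\Lambda=O(B^2\Lambda)$. ∎

Neither logarithmic factor can be reduced.

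**Theorem 2.** *There is $c>0$ with the following property. For every sufficiently small $\epsilon$ there are polyhedral problems with $M=\sqrt{10}$, $R=\sqrt5$, $A=1$ and $n\le1+\epsilon^{-2}$ on which, for suitable choices among the solutions of the Support problems:*

*(a) SPA-MC with one suitable admissible affine cut per iteration has $K(\epsilon)\ge c\,\epsilon^{-2}\ln\epsilon^{-1}$;*

*(b) SPA has $K(\epsilon)\ge c\,\epsilon^{-2}\ln\epsilon^{-1}/\ln\ln\epsilon^{-1}$.*

*Proof.* Put $b=\lceil1/\epsilon\rceil-1$. Let $\gamma=3$ in case (a) and $\gamma=3P$ in case (b), where $P$ is the largest integer with $4\gamma^P\le b$. Then $P$ has order $\ln b$ and $\ln b/\ln\ln b$, respectively. It suffices to produce $b^2P$ iterations with $\Delta_k=1/b$.

Let $w=(w_0,\dots,w_{b^2})$ and $s=w_0/b$. For $1\le p\le P$ put $\beta_p=6\gamma^{P-p}$ and $\zeta_p=2-p/P$. Let $\Omega$ consist of the following linear forms in $(w,t)$, with $1\le i\le b^2$:

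$$s,\qquad w_i,\qquad w_i-s,\qquad\omega_{i,p}=\beta_p(t-s)-\zeta_ps+3(w_i-s).$$

Define

$$f(x)=\max\Big\{-1/b,\ \max_{\omega\in\Omega}\big(-\omega(x,1)\big)\Big\}.$$

Since $\beta_p+5\le b$, this function is $\sqrt{10}$-Lipschitz. All forms are at least 1 at $w=(b,2,\dots,2)$, $t=b$. So $f_\star=-1/b$ is attained at $w/b$, which has norm $\sqrt5$. Take $x^1=0$, $\alpha=1$ and $z^1=(0,1)$, and note that $f(0)=0$.

We let the Support step return the minorants $-\omega(\cdot,1)$ in the following order. First come $w_1,\dots,w_{b^2},s$. Then round $i=1,\dots,b^2$ returns $\omega_{i,1},\dots,\omega_{i,P},w_i-s$.

We shall check that each returned form satisfies $\omega(z^k)\le0$, and that in case (b) it is a smallest form at $z^k$. In case (b) it is then a correct answer without cuts. In case (a) it is correct for the admissible cut $\ell(x^k)\le-\omega(x^k,1)$. In both cases $u_k=0$ throughout, and $P_k$ is defined by $t\ge1$ and by $\omega\ge1$ for the forms returned so far.

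Before the form $s$ is returned, the least-norm point has $s=0$, $t=1$ and $w_j\in\{0,1\}$. All forms are nonnegative there, and the next one vanishes.

For the rounds, put

$$\tau_0=1,\qquad\tau_p=1+\frac{1+\zeta_p}{\beta_p},\qquad\psi_p(t)=\beta_p(t-1)-\zeta_p.$$

Then $\tau_0<\dots<\tau_P\le3/2$ and $\psi_p(\tau_p)=1$. We claim that after $p\in\{0,\dots,P\}$ steps of round $i$ the least-norm point is

$$s=1,\qquad w_j=2\ \ (1\le j<i),\qquad w_j=1\ \ (j\ge i),\qquad t=\tau_p. \tag{10}$$

At this point $\omega_{j,p'}=\psi_{p'}(\tau_p)+3\ge1$ for $j<i$. For $j\ge i$ we have $\omega_{j,p'}=\psi_{p'}(\tau_p)$, which is at least 1 if $p'\le p$. So (10) is feasible.

It is also a nonnegative combination of normals of active constraints. Give weight 2 to each $w_j-s$ with $j<i$. Give weight $\tau_p/\beta_p\le1/4$ to $\omega_{i,p}$, or weight 1 to $t$ if $p=0$. What remains is a nonnegative combination of the normals of $s$ and of $w_j$, $j\ge i$. This proves the claim.

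If $p=P$, all forms are nonnegative at (10), and the next form $w_i-s$ vanishes. If $p<P$, the next form has value

$$\psi_{p+1}(\tau_p)\le3/\gamma-\zeta_{p+1}\le0.$$

The only other values that can be negative are $\psi_{p'}(\tau_p)$ with $p'\ge p+2$. They are at least $-\zeta_{p'}\ge1/P-\zeta_{p+1}$. For $\gamma=3P$ the next form is therefore a smallest one. ∎

Well chosen cuts do better. For $\nu\in[0,1]$ and $H>0$, consider the condition

$$\|g-g'\|\le H\|x-x'\|^\nu,\qquad g\in\partial f(x),\quad g'\in\partial f(x'), \tag{11}$$

and put

$$N(R,\epsilon)=\Big(\frac{HR^{1+\nu}}\epsilon\Big)^{2/(1+3\nu)},\qquad d=n-m,\qquad\Phi(s)=d\ln\Big(1+\frac sd\Big).$$

**Theorem 3.** *Let $X_\star$ be bounded, let $2\le m<n$, and let (11) hold on the level set $S_1=\{x:f(x)\le f(x^1)\}$.*

*(a) If $R\ge\max\{r,\|x^\star\|\}$, then SPA-MC with Algorithm 2 satisfies, for all $\epsilon>0$ and an absolute constant $C$,*

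$$K(\epsilon)\le C\big(1+\ln(R/r)+\Phi(N(R,\epsilon))\big).$$

*(b) If the Center step is replaced by $\mathcal E_k=\{y^{k-1}-x^k\}$, so that no centroids and at most two cuts are used, then $K(\epsilon)\le1+56\,N(1+D^2,\epsilon)$, where $D=\max_{x\in S_1}\|x\|$.*

Neither rule uses $\nu$, $H$ or $\epsilon$. Since $S_1$ is compact, (11) always holds there with $\nu=0$ and some $H$. Thus (a) gives geometric convergence for every problem (1) with bounded $X_\star$.

*Proof.* Put $\theta=2\nu/(1+\nu)$, so that $N(R,\epsilon)^{1+\theta}=H^{2/(1+\nu)}R^2\epsilon^{\theta-2}$. We first show that for even $k$ with $\Delta_k>0$,

$$\|g^k\|^2\le4H^{2/(1+\nu)}(\Delta_k-\Delta_{k+1})^\theta. \tag{12}$$

For $\nu=0$ this follows from $0\in\partial f(x^\star)$. For $\nu>0$, the function $f$ is differentiable at the points of $S_1$. Consider $\varphi(s)=f(y^k-sg^k/\|g^k\|)$ for $s\ge0$. Up to a minimizer of $\varphi$ the ray stays in $S_1$, so $\varphi'(s)\le-\|g^k\|+Hs^\nu$ there. The minimizer is therefore at least $s_0=(\|g^k\|/H)^{1/\nu}$. The ray lies in $Y_{k+1}$, and integration gives

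$$\Delta_k-\Delta_{k+1}\ge\frac\nu{1+\nu}\|g^k\|s_0.$$

Since $(1+1/\nu)^\nu\le2$, (12) follows.

(a) Suppose that $\Delta_{2J+1}>\epsilon$ with $J\ge1$. Sums below run over $k=2,4,\dots,2J$. Put $N=N(R,\epsilon)$, $\kappa=R/r$ and

$$X=\frac{R^2}J\sum\frac{\|g^k\|^2}{\Delta_k^2}.$$

We have $\sum(\Delta_k-\Delta_{k+1})/\Delta_k^2\le\sum(1/\Delta_{k+1}-1/\Delta_k)\le1/\epsilon$. By (12) and concavity of $s^\theta$,

$$X\le\frac{4R^2H^{2/(1+\nu)}}{J\epsilon^{2-2\theta}}\sum\Big(\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\Big)^\theta\le4N\Big(\frac NJ\Big)^\theta. \tag{13}$$

For these $k$ we have $0\ne g^k\in V^\perp$ and $\delta_k:=g^k(y^k-x^\star)\ge\Delta_k$. Let $\Pi$ be the projection onto $V^\perp$, and set

$$z=(\Pi x^\star/r,1),\qquad a^0=(0,1),\qquad a^k=(-rg^k,g^ky^k)/\delta_k.$$

The vectors $a^0,a^2,\dots,a^{2J}$ are the inner normals defining $\mathcal C_{2J+2}$. Each has inner product 1 with $z$, so all the cones involved have positive measure.

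A closed half-space containing the centroid of a log-concave probability density has measure at least $1/e$ [17, Lemma 5.12]. Lemma 2 gives $g^k(c^k-y^k)\ge0$. Hence $\Gamma(\mathcal C_{2J+2})\le(1-1/e)^J\le e^{-0.45J}$. Since $\|z\|^2\le2\kappa^2$, Lemma 3 with $T^2=J/(4\kappa^2)$ yields

$$0.4J\le\ln\det(I+G),\qquad G=\frac{2\pi\kappa^2}J\Big(a^0(a^0)^\top+\sum a^k(a^k)^\top\Big).$$

The first $\dim V^\perp\le d+3\le4d$ diagonal entries of $G$ sum to at most $2\pi X$. The last coordinate of $a^k$ equals $1+g^kx^\star/\delta_k$, so the last diagonal entry is at most $2\pi\kappa^2(3+2X)$. Hadamard's inequality and concavity of the logarithm give

$$0.4J\le4d\ln\Big(1+\frac{\pi X}{2d}\Big)+\ln\big(20\kappa^2(1+X)\big)\le8\Phi(X)+\ln(20\kappa^2). \tag{14}$$

If $J\le\Phi(N)$, there is nothing to prove. Otherwise, use $\Phi(N)\ge N/(1+N/d)$ in (13) to get $X\le4N(1+N/d)$. Then $1+X/d\le(1+2N/d)^2$, so $\Phi(X)\le4\Phi(N)$. Now (14) proves (a).

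(b) Take any $J$ even indices with $\sigma<\Delta_k\le2\sigma$. By Lemma 2, $\eta_k=g^ky^k$, so $|\eta_k|\le D\|g^k\|$. From (3), (5) and (12), summing over these indices,

$$\sum\|g^k\|^{-2}\le\frac{(1+D^2)^2}{\sigma^2},\qquad\sum\|g^k\|^2\le4H^{2/(1+\nu)}J^{1-\theta}(2\sigma)^\theta.$$

The product of the left sides is at least $J^2$. Therefore $J\le8N(1+D^2,\sigma)$. Summing over $\sigma=\epsilon,2\epsilon,4\epsilon,\dots$ shows that at most $28N(1+D^2,\epsilon)$ even indices have $\Delta_k>\epsilon$. ∎

## 4 Optimality of the Cuts

Let $\mathcal F$ be the class of convex functions which satisfy (11) on all of $E$, have $f_\star>-\alpha$, and have a nonempty solution set contained in the ball $\|x\|\le R$.

A *method with $m$ affine cuts* makes a sequence of calls. Each call names a point and at most $m$ cuts (6). The answer is one solution of the Support problem, together with a vector of Lagrange multipliers if one exists. The calls depend deterministically on earlier answers, and the method has no other access to $f$.

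The method finally reports a point $\bar x$ and a bound $\bar u\ge f_\star$. The cuts must be admissible, and the bound valid, for every function in $\mathcal F$ consistent with the earlier answers. This model includes SPA-MC with any deterministic rule for affine cuts based on these answers, in particular Algorithm 2.

**Theorem 4.** *Let $0\le m<n$ and $d=n-m$, and let $q$ be an integer with $1\le q\le\lceil d/5\rceil$. For every method with $m$ affine cuts that makes $K$ calls, there are $f\in\mathcal F$ and correct answers such that*

$$\min\{f(\bar x),\bar u\}-f_\star\ge\frac{HR^{1+\nu}}{640\,q^{(1+3\nu)/2}}\,8000^{-\lfloor K/q\rfloor}. \tag{15}$$

The proof uses a resisting oracle with shifted linear pieces, as in [7, 8]. Nested scales with the smoothed maximum (16) appear in [11], where the pieces follow fixed coordinate directions. Here each new slope must be orthogonal to an $m$-dimensional subspace chosen by the method, and it must not disturb any earlier scale. We control the interaction between scales by freezing nearly violated constraints, an idea from discrepancy theory [18].

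*Proof.* After rescaling arguments and values and adding a constant, we may assume $R=4$, $H=20q^{(1+3\nu)/2}$ and $\alpha=3$. It suffices to obtain the error $\frac128000^{-\lfloor K/q\rfloor}$.

*Smoothed maxima.* For a finite family of convex functions $\phi$, called pieces, with weights $\delta_\phi>0$, put

$$f(x)=\max_{\pi\ge0,\ \sum\pi_\phi=1}\sum_\phi\big(\pi_\phi\phi(x)-\tfrac12\delta_\phi\pi_\phi^2\big),\qquad T(x)=\max_\phi(\phi(x)-\delta_\phi). \tag{16}$$

Then $f$ is convex and $T\le f\le\max\phi$. Adding a piece decreases neither $f$ nor $T$.

At a point $y$, the multiplier of the constraint $\sum\pi_\phi=1$ is at least $\phi(y)-\delta_\phi\pi_\phi$ for every $\phi$, hence at least $T(y)$. So a new piece with $\phi(y)\le T(y)$ satisfies the optimality conditions with $\pi_\phi=0$ and leaves $f(y)$ unchanged.

*The pieces.* Start with the piece $\sqrt q(\sqrt{1+\|x\|^2}-3)$ of weight 1. Divide the calls into stages $s=0,1,\dots$ of $q$ calls each. Put

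$$r_s=20^{-s},\qquad\delta_s=\frac{r_s^3}{8q},\qquad h_0=0,\qquad h_{s+1}=h_s-\frac{r_s^3}2,\qquad c^0=0.$$

Stage $s$ adds $\phi_{s,0}$ at its start and $\phi_{s,j}$ at its $j$th call, all with weight $\delta_s$:

$$\phi_{s,0}(x)=h_s+r_s^2\Big(\sqrt{r_s^2+\|x-c^s\|^2}-3r_s\Big),\qquad\phi_{s,j}(x)=h_s+r_s^2g^{s,j}(x-c^s)-j\delta_s.$$

The vectors $g^{s,1},\dots,g^{s,q}$ will be orthogonal and of norm $\sqrt q$. The next center is $c^{s+1}=c^s-r_s\sum_jg^{s,j}/q$, so $\|c^{s+1}-c^s\|=r_s$.

To a call with point $x$ and cuts (6), associate the affine set

$$F=\{y:(y,1)\in\operatorname{span}\{(x,1),(e^1,\tau_1),\dots,(e^m,\tau_m)\}\}.$$

It has dimension at most $m$, and the cuts depend only on the restriction of $\ell$ to $F$. Each call will receive a *witness* $y^{s,j}\in F$, specified below. Write $\rho_{s,j}=r_s+\|y^{s,j}-c^s\|$.

*The slopes.* At the start of stage $s$ define, for $p<s$ and $1\le i\le q$,

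$$a^{p,i}=16\cdot400^{p-s}\,\frac{y^{p,i}-c^s}{\rho_{p,i}},\qquad b^{p,i}=2^{p-s}\,\frac{g^{p,i}}q.$$

Since $\|y^{p,i}-c^s\|\le2\rho_{p,i}$, the quadratic form

$$\mathcal Q(x)=\sum(a^{p,i}x)^2+q\sum(b^{p,i}x)^2$$

has trace at most $q/100+q/3<q$. Hence $\mathcal Q(x)\le\|x\|^2$ on a subspace $G_s$ of codimension at most $q-1$. All slopes of the stage will lie in $G_s$.

At the $j$th call let $S=\sum_{i<j}g^{s,i}$. Since $\mathcal Q(S)\le q^2$, at most $q-1$ of the vectors $b^{p,i}$ satisfy $|b^{p,i}S|>1$. Let $G$ consist of the vectors of $G_s$ orthogonal to:

- these vectors $b^{p,i}$;
- the vectors $g^{s,i}$ and $y^{s,i}-c^s$ with $i<j$;
- the direction space of $F$.

Then $\dim G\ge d-4(q-1)\ge q$. The polyhedron $\{g\in G:|a^{p,i}g|\le1\text{ for all }p,i\}$ is either unbounded or has a vertex with at least $q$ active constraints. At such a vertex $\|g\|^2\ge\mathcal Q(g)\ge q$. In both cases the polyhedron contains a vector of norm $\sqrt q$. Take it as $g^{s,j}$, with the sign for which $g^{s,j}(y-c^s)$, a constant on $F$, is nonnegative. After $\phi_{s,j}$ is added,

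$$T\ge\phi_{s,j}-\delta_s\ge h_s-(j+1)\delta_s\ge h_s-r_s^3/4\quad\text{on }F. \tag{17}$$

*A point with a small value.* One call changes $b^{p,i}S$ by at most $1/2$, and does not change it once its modulus exceeds 1. So $|b^{p,i}S|\le3/2$ throughout the stage.

Let $z=c^s-r_s\sum_{i\le j}g^{s,i}/q$. For every slope chosen so far, including those with $p=s$,

$$g^{p,i}(z-c^p)\le-r_p+\tfrac32r_p\sum_{l\ge1}10^{-l}\le-\tfrac34r_p.$$

Also $\|z-c^p\|\le\frac{20}{19}r_p$. Thus every piece of stage $p$ is at most $h_p-\frac34r_p^3$ at $z$, and the initial piece is at most $-1$. The numbers $h_p-\frac34r_p^3$ increase with $p$. Therefore the current function satisfies

$$f_\star\le h_s-\tfrac34r_s^3. \tag{18}$$

*Membership in $\mathcal F$.* The piece $\phi_{0,0}$ gives $f>-3$. Since $f_\star\le0$, the initial piece confines the minimizers to $\|x\|\le4$. All pieces, and their gradients, are $\sqrt q$-Lipschitz.

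Let $\pi$ be optimal in (16) at $x$. Any other feasible $\pi'$ loses at least $\frac12\sum\delta_\phi(\pi'_\phi-\pi_\phi)^2$. Expanding the pieces and completing squares gives

$$f(x+e)\le f(x)+\sum\pi_\phi\nabla\phi(x)e+\sum\frac{(\nabla\phi(x)e)^2}{2\delta_\phi}+\frac{\sqrt q}2\|e\|^2.$$

By orthogonality, stage $s$ contributes at most $r_s^4(q+1)\|e\|^2/(2\delta_s)\le8q^2r_s\|e\|^2$ to the second sum. So the quadratic terms total at most $10q^2\|e\|^2$. A convex function with such an upper bound has a $20q^2$-Lipschitz gradient [19, Theorem 2.1.5]. Hence

$$\|\nabla f(x)-\nabla f(x')\|\le\min\{2\sqrt q,\ 20q^2\|x-x'\|\}\le H\|x-x'\|^\nu.$$

Thus every current function lies in $\mathcal F$. This remains true if a nonpositive constant piece of any weight is added.

*Values at witnesses never change.* Let $y=y^{p,i}$ and $\rho=\rho_{p,i}$. A later piece of the same stage equals $h_p-j\delta_p$ at $y$, with $j>i$. By (17) this is at most $T(y)$.

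The piece $\phi_{p,0}$ gives $T(y)\ge h_p+r_p^2\rho-\frac{33}8r_p^3$. Averaging this bound and (17) with weights $1/16$ and $15/16$ yields

$$T(y)\ge h_{p+1}+r_p^2\rho/16.$$

For $s>p$ we have $\phi_{s,0}(y)\le h_s+2r_s^2\rho$. The condition $|a^{p,i}g^{s,j}|\le1$ gives $\phi_{s,j}(y)\le h_s+r_p^2\rho/16$. Both bounds are at most $T(y)$, so $f(y)$ stays fixed.

*The answers.* We answer each call for the current function, after adding $\phi_{s,j}$. By induction this function is consistent with the earlier answers, so the constant $f_\star$ satisfies the cuts.

The domain of $f^\star$ lies between the open and the closed ball of radius $\sqrt q$. Hence the constant $f_\star-1$ is an interior point of $\operatorname{epi}f^\star$. The minorant $\phi_{s,j}-\delta_s$ is constant on $F$ and exceeds $f_\star$ there, by (17) and (18). A strict convex combination of these two minorants equals $f_\star$ on $F$. It is an interior point of $\operatorname{epi}f^\star$ that satisfies the cuts. For affine constraints and a finite optimal value, this guarantees Lagrange multipliers [20, Theorem 28.2].

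Return a solution $\ell=(g,\mu)$ and multipliers $\lambda\ge0$. Put $(w,t)=(x,1)+\sum\lambda_i(e^i,\tau_i)$. The answer is correct exactly when $\ell$ is feasible, complementary slackness holds, and $\ell$ maximizes $gw-t\mu$ over $\operatorname{epi}f^\star$. Necessarily $t\ge0$.

- If $t>0$, the last condition says that $\ell(w/t)=f(w/t)$. Take $w/t\in F$ as the witness.
- If $t=0$, it says that $gw=\sqrt q\|w\|$, which is unaffected by later pieces. Take $x$ as the witness.

Later pieces do not decrease $f$ and preserve its values at the witnesses. So all answers stay correct, which completes the induction.

*The output.* Treat $\bar x$ as call $K+1$, without cuts. It belongs to stage $s=\lfloor K/q\rfloor$. Let $f$ be the resulting function. By (17) and (18), $f(\bar x)-f_\star\ge r_s^3/2$.

The constant $h_s-r_s^3/4$ is at most $T$ at every witness. Adding it with an arbitrarily small weight gives another function of $\mathcal F$ with the same answers. Validity of $\bar u$ for these functions forces $\bar u\ge h_s-r_s^3/4$. By (18), $\bar u-f_\star\ge r_s^3/2$ as well. ∎

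**Corollary 1.** *Let $2\le m<n$, $\nu\in[0,1]$ and $H,R,\epsilon>0$. The least $K\ge1$ for which a method with $m$ affine cuts guarantees accuracy $\epsilon$ on $\mathcal F$ in $K$ calls lies within absolute constant factors of*

$$1+(n-m)\ln\Big(1+\frac{N(R,\epsilon)}{n-m}\Big).$$

*Accuracy may be measured by $f(\bar x)-f_\star$ or by $\bar u-f_\star$. SPA-MC with Algorithm 2 and $r=R$ attains this order.*

*Proof.* The upper bound is Theorem 3(a), with $\bar x=y^K$ and $\bar u=u_K$. For the lower bound take $q=\min\{K+1,\lceil d/5\rceil\}$. Accuracy $\epsilon$ and (15) imply $N\le640^2q\,8000^{2\lfloor K/q\rfloor}$, where $N=N(R,\epsilon)$.

If $q=K+1$, then $\Phi(N)\le N=O(K)$. Otherwise $q\le K$ and $d/5\le q\le d$. Then $\ln(1+N/d)=O(K/q)$, and again $\Phi(N)=O(K)$. ∎

## Conclusion

For Lipschitz functions with fixed bounds on the data and unrestricted dimension, arbitrary admissible cuts lose a factor of order $\ln\epsilon^{-1}$ in the worst case against the optimal order $\epsilon^{-2}$. The algorithm without cuts loses a factor of order $\ln\epsilon^{-1}/\ln\ln\epsilon^{-1}$. When the solution set is bounded, two suitable cuts remove this loss and give accelerated and geometric rates.

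With the best deterministic choice of $2\le m<n$ affine cuts, the iteration complexity depends on $n$ and $m$ only through $n-m$, up to absolute constants. In particular, increasing the number of cuts from 2 to $n/2$ gains at most a constant factor.

The bounds count iterations and exclude the cost of projections, Support problems and centroids. Randomized rules and the optimal use of a single cut are not treated here.
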